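# Edge Deletion for the Minimum Maximal Flow Problem: A Square-Root Guarantee and a Polynomial Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a network with $n$ nodes and $m$ edges, a maximal flow can be smaller than the maximum flow by a factor $n/2$. We ask how much of this loss can be prevented by deleting edges. We give a polynomial time algorithm that finds, in any network, a subnetwork all of whose maximal flows are within a factor $O(\min\{\sqrt m,\sqrt{n\log n}\})$ of the original maximum flow. A polynomial loss is unavoidable: for $\alpha=1-1/\log_2(1+\sqrt3)=0.3103\ldots$, there are planar acyclic networks in which every subnetwork loses a factor $\Omega(m^\alpha)$. The exponent $\alpha$ is exact for networks built by series, parallel and bridge connections. For general networks we leave the exponent between $\alpha$ and $1/2$. Finally, it is $\Sigma_2^p$-hard to distinguish acyclic networks in which deletion removes the loss entirely from those in which a factor $m^{\alpha-\varepsilon}$ must remain.

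**Key words:** maximal flows, uncontrollable flows, network design, Braess's paradox, approximation algorithm

## 1 Introduction

A *network* $N$ consists of a directed graph $(V,E)$ with $n$ nodes and $m$ edges, a source $s$, a sink $t$, and rational capacities $c\ge0$. A *flow* is a function $\xi\ge0$ on $E$ that is conserved at every node other than $s$ and $t$. Its value is written $\|\xi\|$, and $\xi(A)=\sum_{e\in A}\xi(e)$ for $A\subseteq E$. A flow is *feasible* if $\xi\le c$. A feasible flow is *maximal* if no other feasible flow is at least as large on every edge. Put

$$F(N)=\max\{\|\xi\|\mid \xi\text{ is feasible}\},\qquad \gamma(N)=\min\{\|\xi\|\mid \xi\text{ is maximal}\}.$$

If users choose their own routes and cannot be rerouted, $\gamma(N)$ is the throughput that the network guarantees. It can be very small. Take a path $s=v_1,\dots,v_{2k}=t$, add the edges $(s,v_{2i+1})$ and $(v_{2i},t)$ for $1\le i<k$, and give every edge capacity 1. Then $F=k=n/2$, but one unit along the path is a maximal flow.

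Shi and Yamamoto [11] showed that computing $\gamma(N)$ is $\mathcal{NP}$-hard and proposed global optimization methods for it. Further methods appear in [7, 12]. Their work builds on Iri's theory of uncontrollable flows [8], which also asks whether a network can be designed so that congestion does not occur.

We study Iri's question for a designer who can only close roads. A *subnetwork* of $N$ is obtained by deleting edges, and the design problem is

$$D:\qquad \beta(N)=\max\{\gamma(H)\mid H\text{ is a subnetwork of }N\}.$$

Clearly $\gamma(N)\le\beta(N)\le F(N)$. In the example above, deleting the edges $(v_{2i},v_{2i+1})$ gives $\beta=F$.

We use the constants

$$\tau=1+\sqrt3,\qquad q=\log_2\tau,\qquad \alpha=1-1/q=0.3103\ldots,$$

which satisfy $\tau^2=2\tau+2$ and $\tau^\alpha=\tau/2$. Our results are as follows.

1. In every network one can find in polynomial time a subnetwork $H$ with $F(N)/\gamma(H)=O(\min\{\sqrt m,\sqrt{n\log n}\})$. The guarantee survives any later increase of the capacities in $H$ (Theorem 2.3).
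2. There are arbitrarily large planar acyclic networks with $\beta\le 3F/m^\alpha$ (Theorem 3.5). Every network built by series, parallel and bridge connections has $\beta\ge F/m^\alpha$ (Theorem 3.8).
3. For each fixed $0<\varepsilon<\alpha$, it is $\Sigma_2^p$-hard to distinguish $\beta=F$ from $\beta\le F/m^{\alpha-\varepsilon}$, even in acyclic networks (Theorem 4.2).

Earlier work describes the graphs that have no loss for any capacities. Among acyclic graphs in which every edge lies on an $s$-$t$ path, these are the series-parallel graphs; see Bein, Brucker and Tamir [2] and Cenciarelli, Gorla and Salvo [4]. The latter also observe that deleting an edge can remove the inefficiency, as in Braess's paradox. Deligkas and Meir [5] characterize the acyclic graphs in which a path can meet a minimal cut many times, as in our example. For selfish routing with general latency functions, Roughgarden [10] proved that keeping all edges is a $\lfloor n/2\rfloor$-approximation for the corresponding deletion problem, and that no polynomial time algorithm has a better ratio unless $\mathcal P=\mathcal{NP}$. Our first result shows that Problem $D$ behaves differently. We know of no earlier sublinear upper bound, unbounded lower bound or hardness result for $F/\beta$.

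Several tools come from elsewhere. The use of edge lengths to make blocking flows large goes back to maximum flow algorithms, in particular that of Goldberg and Rao [6]. The removal of light cuts follows Benczúr and Karger [3], and the classification of edges by binary digits is used by Valiant [14]. Amplifying a gap by substituting networks for edges is a standard device; see, e.g., [9].

## 2 Minimum Cost Flow Method for the Problem

We call a network *acyclic* if it has no directed cycle, no edge entering $s$ and no edge leaving $t$. Every flow $\xi$ in such a network is a sum of flows along $s$-$t$ paths, with total weight $\|\xi\|$; see [1].

A flow $\xi$, feasible or not, is *covering* if every $s$-$t$ path contains an edge with $\xi(e)\ge c(e)$. Let $\kappa(N)$ be the least value of a covering flow. Unlike $\gamma$, the function $\kappa$ is nondecreasing in the capacities.

**Lemma 2.1** *In an acyclic network, a feasible flow is maximal if and only if it is covering. Hence $\kappa\le\gamma$. Moreover, $\gamma$ is attained at a vertex of the polytope of feasible flows, and this vertex is integral if $c$ is integral.*

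*Proof:* A feasible flow that is not covering can be increased along a path. Conversely, if $\eta\ge\xi$ is feasible and $\eta\ne\xi$, then the flow $\eta-\xi$ is positive along an $s$-$t$ path, on which $\xi<c$.

If $\xi$ is maximal, so is every feasible flow that saturates all the edges saturated by $\xi$. The maximal flows therefore form a union of faces of the polytope. The last assertion is the integrality theorem [1]. □

Now let $N$ be any network with $F=F(N)>0$. Compute a maximum flow, cancel its cycles, and let $E_0$ be its support. The subnetwork on $E_0$ is acyclic and has maximum flow value $F$. Number the nodes $0,\dots,n-1$ so that $u<v$ for every $(u,v)\in E_0$.

The *class* of $(u,v)\in E_0$ consists of the highest binary position at which $u$ and $v$ differ, together with their common digits above that position. For each class there is a number $x$ such that all its edges $(u,v)$ satisfy $u<x\le v$. Hence

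$$\text{a directed path in }E_0\text{ contains at most one edge of each class.}\tag{2.1}$$

Each node meets at most $\lceil\log_2n\rceil$ classes.

A *bundle* is a nonempty set $Q$ of edges of one class that is connected when directions are ignored. We write $V(Q)$ for its node set. For $X\subseteq V(Q)$, we write $Q[X]$ for the set of edges of $Q$ with exactly one end in $X$. Put

$$R=\min\{m,\ n\lceil\log_2n\rceil\},\qquad \lambda=\lceil\sqrt{2R}\,\rceil,\qquad \theta=F/\lambda .$$

The algorithm maintains a partition of $E_0$ into a family $\mathcal Q$ of bundles and a set $T$ of edges that carry a unit cost. The costs ensure that the paths it retains use few edges of $T$. It stops when every bundle is well connected by the current flow. Such a bundle will contribute nothing to the net flow across a cut that is covered by a flow of small value.

**Algorithm I**

**Step 0:** Let $\mathcal Q$ consist of the connected components of the classes; $T:=\emptyset$.

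**Step 1:** Find a feasible flow $f$ on $E_0$ that maximizes $\lambda\|f\|-f(T)$.

**Step 2:** **if** there are $Q\in\mathcal Q$ and $\emptyset\ne X\subsetneq V(Q)$ with $f(Q[X])<\theta$

  **then** $T:=T\cup Q[X]$; replace $Q$ in $\mathcal Q$ by the connected components of the edge set $Q\setminus Q[X]$; go to Step 1

  **else** output the subnetwork $H$ with edge set $\{e\mid f(e)>0\}$; Stop.

Step 1 is a minimum cost circulation problem. Step 2 needs one minimum cut computation in an undirected graph for each bundle.

**Lemma 2.2** *Algorithm I returns to Step 1 at most $R$ times. At termination, $\|f\|\ge F/2$, and every $s$-$t$ path of $H$ contains at most $\lambda$ edges of $T$.*

*Proof:* Consider $\sum_{Q\in\mathcal Q}(|V(Q)|-1)$. Initially it is at most $m$, because bundles are connected. It is also at most $n\lceil\log_2n\rceil$, because a node lies in at most one bundle of each class. When $Q$ is replaced, the new bundles have disjoint node sets, each inside $X$ or inside $V(Q)\setminus X$. They contribute at most $|V(Q)|-2$. Thus the sum decreases at every return, which proves the first assertion.

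The first optimal value in Step 1 is $\lambda F$. At each return it decreases by less than $\theta$, since the previous $f$ remains feasible. At termination, therefore,

$$\lambda\|f\|\ge\lambda\|f\|-f(T)\ge\lambda F-R\theta .$$

This gives $\|f\|\ge F(1-R/\lambda^2)\ge F/2$.

If an $s$-$t$ path of $H$ contained more than $\lambda$ edges of $T$, a small decrease of $f$ along it would increase the objective. □

**Theorem 2.3** *For every network with $F>0$, Algorithm I finds in polynomial time an acyclic subnetwork $H$ with*

$$\gamma(H)\ge\kappa(H)\ge\frac{F}{2\lceil\sqrt{2R}\,\rceil},\qquad R=\min\{m,\ n\lceil\log_2n\rceil\}.$$

*The bound remains valid if capacities of edges of $H$ are increased.*

*Proof:* Suppose that $\xi$ is a covering flow of $H$ with $\|\xi\|<\theta/2$. Let $S$ be the set of nodes reachable from $s$ along edges of $H$ with $\xi(e)<c(e)$. Then $t\notin S$. Let $E^+$ and $E^-$ be the sets of edges of $H$ leaving and entering $S$, respectively. We have $f\le c\le\xi$ on $E^+$, and

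$$\|f\|=f(E^+)-f(E^-).\tag{2.2}$$

We claim that every final bundle $Q$ satisfies

$$f(Q\cap E^+)-f(Q\cap E^-)\le0.\tag{2.3}$$

If $V(Q)$ lies on one side of the cut, both terms vanish. Otherwise, the stopping condition with $X=S\cap V(Q)$ gives

$$f(Q\cap E^+)+f(Q\cap E^-)\ge\theta .$$

By (2.1) and the path decomposition of $\xi$, we also have $f(Q\cap E^+)\le\xi(Q)\le\|\xi\|<\theta/2$. This proves (2.3).

The bundles and $T$ partition $E_0$. Hence (2.2), (2.3) and Lemma 2.2 yield

$$F/2\le\|f\|\le f(T\cap E^+)\le\xi(T)\le\lambda\|\xi\|<\lambda\theta/2=F/2,$$

a contradiction. Thus $\kappa(H)\ge\theta/2$. The last assertion follows from the monotonicity of $\kappa$. □

Since $\beta\le F$, Algorithm I approximates Problem $D$ within the same factor. It never computes a minimum maximal flow.

## 3 Bridge Networks

Let $K$ be the graph of an acyclic network, and let an acyclic network $N_e$ be given for each edge $e$ of $K$. Replace $e$ by $N_e$, identifying the source and sink of $N_e$ with the tail and head of $e$. We call the result the *composite* with *skeleton* $K$ and *parts* $N_e$. Its $s$-$t$ paths are exactly the concatenations of source-sink paths of the parts along $s$-$t$ paths of $K$. A subnetwork of a composite is a composite of subnetworks of the parts.

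We write $K(w)$ for $K$ with capacities $w$. We write $\rho N$ for $N$ with all capacities multiplied by $\rho$.

**Lemma 3.1** *Let $N$ be a composite, and put $F_e=F(N_e)$, $\gamma_e=\gamma(N_e)$ and $\kappa_e=\kappa(N_e)$. Then*

(i) $F(N)=F(K((F_e)_e))$;

(ii) $\gamma(N)\le\gamma(K((\gamma_e)_e))$;

(iii) $\kappa(N)\ge\kappa(K((\kappa_e)_e))$;

(iv) *if $x$ is a flow of $K$ with $\gamma_e=F_e=x(e)$ for all $e$, then $\gamma(N)=F(N)=\|x\|$.*

*Proof:* A flow $\xi$ of $N$ is the same thing as a family of flows $\xi_e$ of the parts whose values $y(e)=\|\xi_e\|$ form a flow of $K$. Moreover, $\|y\|=\|\xi\|$. This gives (i).

(ii) Let $y$ be a minimum maximal flow of $K((\gamma_e)_e)$. In each $N_e$, scale a minimum maximal flow down to value $y(e)$. Every $s$-$t$ path of $K$ has an edge with $y(e)=\gamma_e$, and the flow in that part is covering. The resulting flow of $N$ is therefore feasible and covering.

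(iii) Let $\xi$ be covering. If $y(e)<\kappa_e$ along an $s$-$t$ path of $K$, then each part on that path has a source-sink path on which $\xi<c$. Their concatenation gives a contradiction. Thus $y$ is covering in $K((\kappa_e)_e)$.

(iv) Let $\xi$ be maximal. Then $y\le x$, and the argument for (iii), with $\gamma_e$ in place of $\kappa_e$, shows that $y$ is covering in $K(x)$. So $y$ is maximal in $K(x)$. Since $x$ is feasible there, $y=x$. □

The *Wheatstone bridge* $W$ has nodes $s,a,b,t$ and edges

$$e_1=(s,a),\quad e_2=(b,t),\quad e_3=(s,b),\quad e_4=(a,t),\quad e_5=(a,b).$$

A *bridge network* is either a single edge or a composite of bridge networks whose skeleton is two edges in series, two edges in parallel, or $W$. By induction, every bridge network is acyclic and has a planar drawing with $s$ and $t$ on the outer face.

### 3.1 Networks in Which Every Deletion Fails

Let $B(N_1,N_2,\delta)$ be the composite with skeleton $W$ that has copies of $N_1$ on $e_1,e_2$, copies of $N_2$ on $e_3,e_4$, and a single edge of capacity $\delta$ on $e_5$.

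**Lemma 3.2** *Let $N=B(N_1,N_2,\delta)$.*

(i) *If $0\le F(N_1)-F(N_2)\le\delta$, then $F(N)=F(N_1)+F(N_2)$.*

(ii) *If $F(N_1)-F(N_2)=\delta$ and $\beta(N_i)=F(N_i)$ for $i=1,2$, then $\beta(N)=F(N)$.*

(iii) *Let $H$ be a subnetwork of $N$ whose parts on $e_1,e_2$ have $\gamma\le h$ and whose parts on $e_3,e_4$ have $\gamma\le h/2$. Then $\gamma(H)\le\max\{h,\,2h-\delta\}$.*

*Proof:* The values $F(N_1)$ on $e_1,e_2$, $F(N_2)$ on $e_3,e_4$ and $F(N_1)-F(N_2)$ on $e_5$ form a flow of $W$. Hence (i) and (ii) follow from Lemma 3.1 (i) and (iv).

For (iii), let $w_i$ be the value of $\gamma$ on the part of $H$ on $e_i$. By Lemma 3.1 (ii), it suffices to bound $\gamma(W(w))$.

If the edge on $e_5$ is deleted, the cut $\{e_3,e_4,e_5\}$ has capacity at most $h$, and we are done. Otherwise, send $z=\min\{w_1,w_2,\delta\}$ along $e_1,e_5,e_2$ and increase this flow to a maximal flow $\xi$. Conservation at $b$ gives

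$$\|\xi\|=\xi(e_1)+\xi(e_2)-\xi(e_5)\le w_1+w_2-z=\max\{w_1,\,w_2,\,w_1+w_2-\delta\}.$$

The right side is at most $\max\{h,2h-\delta\}$. □

This already determines the best guarantee in terms of $F$ alone.

**Theorem 3.3** *Every network with integral capacities and $F\ge2$ has $\beta\ge2$. For every integer $k\ge2$ there is a bridge network $L_k$ with integral capacities, $F(L_k)=k$ and $\beta(L_k)=2$.*

*Proof:* Take the support of an integral flow of value 2 without cycles. It is a series connection of single edges of capacity at least 2 and pairs of internally disjoint paths. Every covering flow of it has value at least 2.

Let $L_2$ be an edge of capacity 2, let $I$ be an edge of capacity 1, and put $L_{k+1}=B(L_k,I,k)$. The assertions follow by induction from Lemma 3.2 (i) and (iii), with $h=2$. □

The networks $L_k$ have exponential size. A more economical recursion uses earlier networks on all four outer edges. Given an acyclic network $A$ with $m_0$ edges and $F(A)=2$, define

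$$G_0=G_1=A,\qquad G_k=B\bigl(G_{k-1},\ \tfrac12G_{k-2},\ F(G_{k-1})-\tfrac12F(G_{k-2})\bigr).\tag{3.1}$$

**Lemma 3.4** *The network $G_k$ has at most $2m_0\tau^k$ edges, and $F(G_k)\ge\tau^{\alpha k}$. Moreover:*

(i) *If $\beta(A)=2$, then $\beta(G_k)=F(G_k)$.*

(ii) *Let $H$ be a subnetwork of $G_k$. Suppose that its part in each scaled copy of $A$, measured with the original capacities of $A$, has $\gamma\le1$. Then $\gamma(H)\le1$.*

*Proof:* Write $F_k=F(G_k)$. By induction and Lemma 3.2 (i), the sequence $F_k$ is nondecreasing and satisfies

$$F_k=F_{k-1}+\tfrac12F_{k-2}.$$

Since $(\tau/2)^2=\tau/2+1/2$ and $F_0=F_1=2$, we obtain $F_k\ge(\tau/2)^k=\tau^{\alpha k}$.

The numbers of edges satisfy $m_k=2m_{k-1}+2m_{k-2}+1$. Thus $m_k+1/3$ satisfies the recurrence of $\tau^k$, and $m_k\le(m_0+1/3)\tau^k$.

Assertion (i) follows from Lemma 3.2 (ii). The capacity on $e_5$ in (3.1) is at least $F_{k-1}/2\ge1$. Hence (ii) follows by induction from Lemma 3.2 (iii), with $h=1$. □

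**Theorem 3.5** *There are bridge networks with arbitrarily many edges $m$, and with $n\le m$, such that $\beta\le3F/m^\alpha$.*

*Proof:* Take $A=\frac12L_4$, which has 13 edges, $F(A)=2$ and $\beta(A)=1$. By Lemma 3.4, $\beta(G_k)\le1$ and $F(G_k)\ge(m/26)^\alpha\ge m^\alpha/3$. The underlying undirected graph is connected and contains a cycle, so $n\le m$. □

A stronger designer could *meter* an edge, that is, lower its capacity to any chosen value. In the worst case, guaranteeing a fixed fraction of $F$ requires a number of meters linear in $n$.

**Corollary 3.6** *In any network with $F>0$, deleting edges and metering at most $n-2$ others can make every maximal flow have value $F$. For every $k\ge0$ there are bridge networks with arbitrarily many edges $m$ in which deletions and $k$ meters cannot guarantee more than $3F\cdot((k+1)/m)^\alpha$.*

*Proof:* Choose a maximum flow $f$ that is a vertex of the polytope of feasible flows on $E_0$. There are $n-2$ conservation equations, so at most $n-2$ edges have $0<f(e)<c(e)$. Meter these edges to $f(e)$, and delete all edges with $f(e)=0$. Now $f$ is the only maximal flow.

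For the second assertion, connect $k+1$ copies of a network of Theorem 3.5 in series. Some copy has no meter, and Lemma 3.1 (ii) applies. □

Indeed, to rule out a given fraction of $F$, it suffices in this proof to use copies of one fixed network, so that $n=O(k+1)$.

### 3.2 A Matching Guarantee

We next show that no recursion with these three skeletons gives a larger exponent.

**Lemma 3.7** *Let $g(x)=(1+x^q)^{-1/(q-1)}$. Then $g(x)+g(1-x)\ge1$ for $0\le x\le1$.*

*Proof:* We have $1+2^{-q}=1+1/\tau=\tau/2=2^{q-1}$, so $g(1/2)=1/2$. Differentiation gives

$$g'(x)=-\alpha^{-1}x^{q-1}(1+x^q)^{-1/\alpha},\qquad g'(1/2)=-\frac{2}{\alpha\tau^2}>-1,$$

where we used $\alpha>0.31$ and $\tau^2>7.4$.

For $x>0$, the second derivative has the sign of $(2q-1)x^q-(q-1)^2$. This expression increases with $x$ and is negative at 0. It is positive at $1/2$, because $1<q<3/2$ and $\tau<3$. So for some $x_0<1/2$, the function $g$ is concave on $[0,x_0]$ and convex on $[x_0,1]$.

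Let $\ell$ be the tangent to $g$ at $1/2$. Convexity gives $g\ge\ell$ on $[x_0,1]$. Also $\ell(0)<1=g(0)$. Thus the concave function $g-\ell$ is nonnegative at both ends of $[0,x_0]$, and hence throughout that interval. It follows that $g(x)+g(1-x)\ge\ell(x)+\ell(1-x)=1$. □

**Theorem 3.8** *Every bridge network with $m$ edges has a subnetwork $H$ with $\gamma(H)\ge\kappa(H)\ge F/m^\alpha$. Hence the largest ratio $F/\beta$ among bridge networks with at most $m$ edges and $F>0$ is $\Theta(m^\alpha)$.*

*Proof:* We use induction on $m$. A single edge has $\kappa=F$.

Consider a composite with skeleton $K$ whose parts have $m_e$ edges and maximum flow values $F_e$. Put $w_e=F_e/m_e^\alpha$. By induction, each part has a subnetwork with $\kappa\ge w_e$.

If $K\ne W$, put $z=\kappa(K(w))$. If $K=W$, let $z$ be the larger of $\kappa(W(w))$ and $\kappa(W(w)-e_5)$, where $W(w)-e_5$ is $W(w)$ with $e_5$ deleted. By Lemma 3.1 (iii) and monotonicity, there is a subnetwork with $\kappa\ge z$. It remains to prove $F\le zm^\alpha$.

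Here a *cut* means a set of edges meeting every $s$-$t$ path. A covering flow is at least $w$ on all edges of some minimal cut $C$. Its value is then at least $\max_{e\in C}w_e$. If no path meets $C$ twice, its value is at least $w(C)$.

*Case 1: some cut $C$ of $K$ has $w(C)\le z$.* Then

$$F\le\sum_{e\in C}F_e=\sum_{e\in C}w_em_e^\alpha\le zm^\alpha .$$

This case always occurs for the series and parallel skeletons.

*Case 2: $K=W$, and every cut $C$ of $W$ has $w(C)>z$.* The minimal cuts of $W$ are

$$\{e_1,e_3\},\quad\{e_2,e_4\},\quad\{e_3,e_4,e_5\},\quad\{e_1,e_2\}.$$

Only the last is met twice by a path. Since $\kappa(W(w))\le z$, we must have $w_1,w_2\le z$. In particular $z>0$.

In $W-e_5$, no minimal cut is met twice by a path, and the only minimal cut that is not a cut of $W$ is $\{e_3,e_4\}$. Since $\kappa(W(w)-e_5)\le z$, we must have $w_3+w_4\le z$.

Put $x=w_3/z$, so that $w_4\le(1-x)z$. Hölder's inequality, with $1/q+\alpha=1$, gives

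$$F\le F_1+F_3\le z\,(m_1^\alpha+x\,m_3^\alpha)\le z\,(1+x^q)^{1/q}(m_1+m_3)^\alpha .$$

Since $q\alpha=q-1$, this says $m_1+m_3\ge(F/z)^{1/\alpha}g(x)$. The cut $\{e_2,e_4\}$ gives $m_2+m_4\ge(F/z)^{1/\alpha}g(1-x)$ in the same way. Adding and applying Lemma 3.7, we obtain $m\ge(F/z)^{1/\alpha}$, as required.

The last assertion follows from Theorem 3.5, since the sizes of consecutive networks $G_k$ differ by a factor of at most 5. □

## 4 Complexity of the Design Problem

Let $\Phi(y,x)$ be a formula in conjunctive normal form with $\mu\ge1$ nonempty clauses. It has $\nu=\nu_y+\nu_x$ variables, of which $\nu_y$ form the tuple $y$ and $\nu_x$ form the tuple $x$. A *witness* is an assignment to $y$ that no assignment to $x$ extends to a satisfying assignment. Deciding whether a witness exists is $\Sigma_2^p$-complete [13, 15].

We first obtain a gap of one unit, using an adaptation of the usual variable and clause gadgets for dominating sets. We then enlarge the gap with Lemma 3.2.

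Define a network $N_\Phi$. Besides $s$ and $t$, it has a node for each of the $2\nu$ literals, a *selector* node for each variable, and a node for each clause. These are the *inner* nodes. Each literal has *middle edges* to

- the selector of its variable,
- every clause that contains it, and
- the sink $t$.

The two edges entering the selector of a $y$-variable have capacity 1. All other middle edges have capacity 2. Let $M$ be the total capacity of the middle edges.

Each inner node also has one *outer edge*, from $s$ if it is a literal and to $t$ otherwise. Its capacity is one less than the total capacity of the middle edges at that node.

Every $s$-$t$ path contains exactly one middle edge, and every middle edge lies on exactly one such path. A flow $\xi$ is thus determined by its *slack* $r=c-\xi$ on the middle edges. Let $r(u)$ be the total slack at an inner node $u$, and let $|r|$ be the total slack on all middle edges. Then $\|\xi\|=M-|r|$. The flow is feasible exactly when $0\le r\le c$ and $r(u)\ge1$ for all inner nodes $u$.

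Given a subnetwork $H$, call a middle edge *open* if its $s$-$t$ path lies in $H$, and *closed* otherwise. Let $Z$ be the set of closed edges. The feasible flows of $H$ are the feasible flows with $r=c$ on $Z$. By Lemma 2.1, such a flow is maximal in $H$ if and only if

$$\text{every open edge with positive slack has an inner end }u\text{ with }r(u)=1.\tag{4.1}$$

We read an assignment $y(H)$ from $H$. If exactly one edge entering the selector of a $y$-variable is closed, make its literal true. Otherwise make the positive literal true. Put $d=M-2\nu-\mu+1$, and note that $d\ge2$.

**Lemma 4.1** (i) $F(N_\Phi)\ge d$.

(ii) *If $y(H)$ is not a witness, then $\gamma(H)\le d-1$.*

(iii) *If a witness exists, then some subnetwork $H$ has $\gamma(H)\ge d$.*

*Proof:* (i) Put slack 1 on every middle edge entering a selector and on one middle edge entering each clause. Choose a literal incident with one of these clause edges, and remove the slack from its selector edge. The result is feasible and has $|r|=2\nu+\mu-1$.

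(ii) Extend $y(H)$ to a satisfying assignment. Let $O$ consist of the selectors, the clauses and the false literals, so that $|O|=2\nu+\mu$. For $u\in O$ choose a middle edge $e_u$ at $u$: an edge from a true literal if $u$ is a selector or a clause, and the edge to $t$ if $u$ is a false literal. Every inner node meets a chosen edge, and $u\in O$ meets only $e_u$.

Let $r$ equal $c$ on $Z$, equal 1 on the open chosen edges, and vanish elsewhere. This defines a feasible flow of $H$. Increase it to a maximal flow, with slack $r'\le r$. If $u\in O$ meets no closed edge, then $r'(u)\ge1$ forces $r'(e_u)=1$.

At most $c(Z)$ nodes of $O$ meet a closed edge. Indeed, a closed edge of capacity 2 meets at most two of them. If exactly one selector edge of a $y$-variable is closed, its literal is true, so that edge meets one node of $O$. If both are closed, they together meet two nodes of $O$. Therefore

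$$|r'|\ge c(Z)+(|O|-c(Z))=2\nu+\mu ,$$

and $\gamma(H)\le d-1$.

(iii) Fix a witness, and obtain $H$ by deleting the selector edges of the true $y$-literals. Suppose that $\gamma(H)<d$. By Lemma 2.1, there is an integral maximal flow with $|r|\ge2\nu+\mu$.

For each open edge with positive slack, choose one end as in (4.1) and call it the *owner* of the edge. By integrality, the edge has slack 1 and is the only edge with positive slack at its owner. Consequently, different edges have different owners, no owner meets a closed edge, and no edge with positive slack joins two owners. In particular,

$$|r|=\nu_y+(\text{number of owners}).$$

Among the three nodes of a $y$-variable, only the false literal can be an owner. Among the three nodes of an $x$-variable, at most two are owners, because some edge entering the selector has positive slack. Hence $|r|\le2\nu_y+2\nu_x+\mu$, and equality must hold.

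It follows that every clause and every false $y$-literal is an owner, and that each $x$-variable has a literal that is an owner. Assign $x$ so that one such literal of each $x$-variable is false. Now all false literals are owners. Each clause owns an edge from a literal that is not an owner, and this literal is true. Thus $\Phi$ is satisfied, contrary to the choice of a witness. □

**Theorem 4.2** *Fix $0<\varepsilon<\alpha$. For acyclic networks with $n\le m$, it is $\Sigma_2^p$-hard to distinguish*

$$\beta(N)=F(N)\qquad\text{from}\qquad\beta(N)<F(N)/m^{\alpha-\varepsilon}.$$

*Deciding whether an acyclic network has $\beta=F$ is $\Sigma_2^p$-complete.*

*Proof:* The networks below contain scaled copies of $N_\Phi$. Call a subnetwork *witness-free* if none of the assignments read from its parts in these copies is a witness. If $\Phi$ has no witness, every subnetwork is witness-free.

Connect an edge of capacity $d$ in series with $N_\Phi$, and divide all capacities by $d$. Call the result $A_0$. By Lemma 4.1 (i), $F(A_0)=1$. A maximal flow either saturates the new edge or is maximal in the other part. Hence $\beta(A_0)=1$ if a witness exists. By Lemmas 4.1 (ii) and 3.1 (ii), every witness-free subnetwork of $A_0$ has $\gamma\le1-1/d$.

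Define

$$A_{i+1}=B\bigl(\tfrac23A_i,\ \tfrac13A_i,\ \tfrac13\bigr).$$

By Lemma 3.2 (i) and (ii), $F(A_i)=1$ for all $i$, and $\beta(A_i)=1$ if a witness exists.

Suppose that all witness-free subnetworks of $A_i$ have $\gamma\le\sigma$, where $\sigma\ge1/2$. By Lemma 3.2 (iii), those of $A_{i+1}$ have

$$\gamma\le\max\bigl\{\tfrac23\sigma,\ \tfrac43\sigma-\tfrac13\bigr\}=1-\tfrac43(1-\sigma).$$

By induction, the witness-free subnetworks of $A_i$ have $\gamma\le\max\{1/2,\,1-(4/3)^i/d\}$.

Take $j=\lceil\log_{4/3}d\rceil$ and $A=2A_j$. Then $F(A)=2$, witness-free subnetworks of $A$ have $\gamma\le1$, and $\beta(A)=2$ if a witness exists. Each step multiplies the number of edges by at most 5. Thus the number $m_0$ of edges of $A$ is polynomial in the size of $\Phi$.

Let $N=G_k$ be obtained from $A$ by (3.1), with $k=\lceil\varepsilon^{-1}\log_2(2m_0)\rceil$. It can be constructed in polynomial time. Its underlying undirected graph is connected and contains a cycle, so $n\le m$. By Lemma 3.4,

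$$m\le2m_0\tau^k\le\tau^{(1+\varepsilon)k},\qquad F(N)\ge\tau^{\alpha k}\ge m^{\alpha/(1+\varepsilon)}>m^{\alpha-\varepsilon}.$$

The same lemma gives $\beta(N)=F(N)$ if a witness exists, and $\gamma(H)\le1$ for every witness-free subnetwork $H$. This proves hardness.

For membership in $\Sigma_2^p$, note that $\beta=F$ holds if and only if there is a subnetwork in which every covering vertex of the polytope of feasible flows has value $F$. These vertices have polynomial size, and the covering property is checked by a graph search. □

Hardness of estimating $\beta$ does not by itself show that a good subnetwork is hard to find, since evaluating $\gamma$ is already hard. The construction gives this as well.

**Corollary 4.3** *Fix $0<\varepsilon<\alpha$. Unless $\mathcal P=\mathcal{NP}$, no polynomial time algorithm finds, in every acyclic network $N$, a subnetwork $H$ with $\gamma(H)\ge\beta(N)/m^{\alpha-\varepsilon}$.*

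*Proof:* Given a formula $\Psi(y)$ with clauses $C_1,\dots,C_p$, put

$$\Phi(y,x)=(x_1\vee\dots\vee x_p)\wedge\bigwedge_{i=1}^p\ \bigwedge_{\ell\in C_i}(\neg x_i\vee\neg\ell).$$

The witnesses of $\Phi$ are exactly the satisfying assignments of $\Psi$. Run the algorithm on the network of Theorem 4.2. If $\Psi$ is satisfiable, the output has $\gamma(H)>1$ and so is not witness-free. One of the polynomially many assignments read from it then satisfies $\Psi$. Testing them all decides satisfiability. □

## 5 Conclusion

Deleting edges reduces the worst ratio between maximum flow and minimum maximal flow from linear in $n$ to $O(\sqrt{n\log n})$, and suitable edges can be found in polynomial time. Deletion cannot make the ratio smaller than a fixed power of $n$, even in planar acyclic networks.

The subnetworks produced by Algorithm I and all our lower bound instances are acyclic. In an acyclic network every flow is a nonnegative combination of elementary $s$-$t$ paths. The guarantees and the lower bounds therefore also hold for the uncontrollable flows of [8, 11].

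We have determined the exact exponent only for bridge networks. For general networks, the largest ratio $F/\beta$ with at most $m$ edges lies between $\Omega(m^\alpha)$ and $O(\sqrt m)$. It remains open whether the inequality $\beta\ge F/m^\alpha$ of Theorem 3.8 holds for every network.
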